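# Sparse solutions of linear complementarity problems: a sharp boundary between polynomial time and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\bar x$ be a solution with at most $s$ nonzero entries of the linear complementarity problem LCP$(q,M)$, where the diagonal entries of $M$ are at most one. Fix $\tau>1$, and let $\mu$ be the largest number such that $(v-\bar x)^T(Mv+q)\ge\mu\|v-\bar x\|^2$ for all $v\ge0$ with at most $\tau s$ nonzero entries. We prove that the complexity of finding $\bar x$ changes at $\mu=1/(1+\tau)$. For fixed $\varepsilon>0$ and rational data, $\bar x$ can be computed in polynomial time if $\mu\ge1/(1+\tau)+\varepsilon$, without any assumption on the matrix class of $M$. If only $\mu\ge1/(1+\tau)-\varepsilon$ is guaranteed, then the problem is NP-hard under randomized reductions, even for symmetric positive semi-definite $M$. For large $s$, the corresponding threshold for $\ell_1$ minimization is the larger number $1/\tau$.

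**Keywords** Linear complementarity problem · Sparse solution · Error bound · Polynomial-time algorithm · NP-hardness

**Mathematics Subject Classification** 90C33 · 90C26 · 90C60

## 1 Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .$$
Its solution set is written SOL$(q,M)$; see [11] for the general theory. Following Chen and Xiang [10], a *sparse solution* is an element of SOL$(q,M)$ with the smallest number $\|x\|_0$ of nonzero entries. A *least-$p$-norm solution* minimizes $\sum_i x_i^p$ over SOL$(q,M)$.

Computing a sparse solution is NP-hard in general. Chen and Xiang showed that it can be done by minimizing $\|x\|_1$ over SOL$(q,M)$ under two assumptions. First, $M$ is positive semi-definite, column adequate or column sufficient, so that the solution set is convex. Second, an associated matrix satisfies restricted isometry conditions of Candès and Tao [8]. Their two-phase method finds some solution and then solves a linear program. Later methods, such as that of Zhou et al. [23], compute stationary points of a sparsity constrained merit function.

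For linear equations, the restricted isometry constants that guarantee the success of $\ell_1$ minimization are known sharply [7,12]. Oliveira [20] and Lecué and Mendelson [18] showed that the upper isometry bound can be replaced by a bound on the column norms. Guarantees for thresholding methods are given in [4,17]. Less is known about the limits of all efficient algorithms. Zhang et al. [22] gave a lower bound for prediction in sparse regression. Lin et al. [19] proved, under a Small-Set Expansion Hypothesis, that the exponent of the restricted condition number in the guarantee of [4] cannot be improved. These lower bounds do not locate a constant at which the problem becomes hard.

This paper determines such a constant for the LCP. Throughout, the data are scaled so that
$$M_{ii}\le1,\qquad i=1,\dots,n. \tag{1.1}$$
For $\bar x\in\mathrm{SOL}(q,M)$ we define
$$\mu_m(\bar x)=\inf\left\{\frac{(v-\bar x)^T(Mv+q)}{\|v-\bar x\|^2}\ :\ v\ge0,\ v\ne\bar x,\ \|v\|_0\le m\right\}. \tag{1.2}$$
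This number measures how well $\bar x$ is separated from its sparse competitors. If $M=A^TA$, $q=-A^Tb$ and $A\bar x=b$, then it is the best constant $\mu$ in the error bound
$$\mu\|v-\bar x\|^2\le\|Av-b\|^2\qquad\text{for all } v\ge0 \text{ with } \|v\|_0\le m .$$

In general $(v-\bar x)^T(Mv+q)\ge(v-\bar x)^TM(v-\bar x)$ for $v\ge0$. Hence a lower bound on the eigenvalues of the principal submatrices of $(M+M^T)/2$ of order at most $m+\|\bar x\|_0$ is also a lower bound on $\mu_m(\bar x)$. The converse is false. For example, duplicating an index outside the support of $\bar x$ creates a singular principal submatrix of order two, but does not change a positive value of $\mu_m(\bar x)$.

Fix rational numbers $\tau>1$ and $0<\varepsilon<1/(1+\tau)$. Suppose that $\|\bar x\|_0\le s$, and let $m=\lfloor\tau s\rfloor$. Under (1.1) we prove the following statements.

(i) If $\mu_m(\bar x)\ge\frac1{1+\tau}+\varepsilon$ and the data are rational, then $\bar x$ can be computed in deterministic polynomial time. The matrix need not be symmetric, positive semi-definite or sufficient, and no initial solution is required.

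(ii) If only $\mu_m(\bar x)\ge\frac1{1+\tau}-\varepsilon$ is guaranteed, then no randomized polynomial-time algorithm computes $\bar x$ unless $\mathrm{NP}=\mathrm{RP}$. This holds already for symmetric positive semi-definite $M$.

(iii) If $\mu_m(\bar x)\ge\frac1\tau+\varepsilon$ and $s$ is large, then $\bar x$ is the unique least $\ell_1$ norm solution. This can fail when $\mu_m(\bar x)\ge\frac1\tau-\varepsilon$.

In all three cases $\bar x$ is the unique sparse solution. For $\tau=2$, for instance, $\ell_1$ minimization needs $\mu_m(\bar x)$ to be about $1/2$, whereas the boundary between polynomial time and NP-hardness is $1/3$. We know of no earlier condition for sparse solutions under which a polynomial-time algorithm and an NP-hardness result meet at the same constant. Statement (ii) concerns the quantity (1.2). We do not claim NP-hardness under the restricted isometry property.

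In Sect. 2, we add a term to $Mx+q$ that removes every solution other than $\bar x$, and we prove (iii). In Sect. 3, we derive the algorithm in (i). In Sect. 4, we prove (ii) by a direct reduction that does not use the PCP theorem.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $e_i$ for the $i$th unit vector and $e_T$ for the indicator vector of a set $T$. The positive part $a_+=\max\{a,0\}$ is taken componentwise. The support of $\bar x$ is $J=\{i:\bar x_i>0\}$.

## 2 Arbitrary matrix $M$

In this section $M$ is any real matrix satisfying (1.1), $\bar x\in\mathrm{SOL}(q,M)$, and $m\ge s\ge1$ are integers with $\|\bar x\|_0\le s$. Taking $v=te_i$ in (1.2) and letting $t\to\infty$ shows that $\mu_m(\bar x)\le1$. Every $y\in\mathrm{SOL}(q,M)$ satisfies
$$(y-\bar x)^T(My+q)=-\bar x^T(My+q)\le0. \tag{2.1}$$

**Lemma 2.1** *If $\mu_m(\bar x)>0$, then $\bar x$ is the only solution with at most $m$ nonzero entries, and $M_{J,J}$ is nonsingular.*

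*Proof* The first statement follows from (2.1). Let $z\ne0$ be supported in $J$. For small $t>0$, the vector $v=\bar x+tz$ is admissible in (1.2). Since $(M\bar x+q)_J=0$, we obtain $z^TMz\ge\mu_m(\bar x)\|z\|^2>0$. □

The next lemma extends (1.2) from sparse vectors to all nonnegative vectors. Inequalities of this type are obtained by random sampling in [18,20]. We use a version of pipage rounding [1], which respects the bound on the support exactly.

**Lemma 2.2** *Let $\lambda\le\mu_m(\bar x)$ and let $f\ge1$ be an integer. Suppose that $y\ge0$, $\theta>0$ and an index set $I$ satisfy*
$$|I|+\sum_{i\notin I}\min\{1,y_i/\theta\}\le m-f. \tag{2.2}$$
*Then*
$$(y-\bar x)^T(My+q)\ge\lambda\|y-\bar x\|^2-(1-\lambda)\Big(1+\frac1f\Big)\sum_{i\notin I}y_i(\theta-y_i)_+ .$$

*Proof* Put $c=(1-\lambda)(1+1/f)\ge0$ and
$$G(v)=(v-\bar x)^T(Mv+q)-\lambda\|v-\bar x\|^2,\qquad \Psi(v)=G(v)+c\sum_{i\notin I}v_i(\theta-v_i)_+ .$$
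We have to show that $\Psi(y)\ge0$. The quadratic part of $G$ is $v^TKv$, where $K=(M+M^T)/2-\lambda\,\mathrm{Id}$ and $K_{ii}\le1-\lambda$.

Call $i\notin I$ fractional for $v$ if $0<v_i<\theta$. Start with $v=y$, and suppose that $v$ has a set $T$ of $f+1$ fractional indices. By (2.2), $|T|\le m$. Hence $G(te_T)\ge0$ for all $t\ge0$, which implies $e_T^TKe_T\ge0$. Therefore
$$\sum_{i,j\in T,\ i<j}(e_i-e_j)^TK(e_i-e_j)=|T|\sum_{i\in T}K_{ii}-e_T^TKe_T\le(f+1)^2(1-\lambda).$$
There are $f(f+1)/2$ pairs, so some pair satisfies $(e_i-e_j)^TK(e_i-e_j)\le2c$.

For this pair, $\Psi(v+t(e_i-e_j))$ is concave in $t$ on the interval where the $i$th and $j$th entries lie in $[0,\theta]$. We move to an endpoint at which $\Psi$ is no larger. This step reduces the number of fractional indices and preserves the left side of (2.2).

After finitely many steps we reach $v\ge0$ with at most $f$ fractional indices. By (2.2), $\|v\|_0\le m$. Thus $\Psi(y)\ge\Psi(v)\ge G(v)\ge0$. □

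For $y\ge0$ with $\|y\|_0>s$, let $\theta(y)>0$ be the unique solution of
$$\sum_{i=1}^n\min\{1,y_i/\theta\}=s. \tag{2.3}$$
For $\|y\|_0\le s$, let $\theta(y)=0$. When $m'=m-2\lceil\sqrt m\,\rceil$ is at least $s$, we define
$$\Phi(y)=My+q+2\alpha\,(\theta(y)e-y)_+,\qquad \alpha=\frac{s}{s+m'+1}. \tag{2.4}$$
The added term comes from differentiating the difference between the squared $s$-support norm of [3] and $\|y\|^2$. Penalties of this kind are used for least squares problems in [9].

**Theorem 2.1** *Suppose that $m'\ge s$ and*
$$\mu_m(\bar x)\ge\frac{s}{s+m'}. \tag{2.5}$$
*Then*
$$(y-\bar x)^T\Phi(y)\ge\frac1{4m^2}\|y-\bar x\|^2\qquad\text{for all } y\ge0. \tag{2.6}$$
*In particular, $\bar x$ is the only vector satisfying $y\ge0$, $\Phi(y)\ge0$ and $y^T\Phi(y)=0$.*

*Proof* Put $\lambda=s/(s+m')$, $f=\lceil\sqrt m\,\rceil$ and $h=y-\bar x$. Since $s+m'+1\le2m$, we have $\lambda-\alpha\ge1/(4m^2)$. If $\|y\|_0\le s$, then $\Phi(y)=My+q$, and (2.6) follows from (2.5).

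Let $\|y\|_0>s$, and put
$$\theta=\theta(y),\qquad g=(\theta e-y)_+,\qquad V=g^Ty .$$
Let $\beta=s/(m-f)\le1$. By (2.3), $\sum_i\min\{1,y_i/(\beta\theta)\}\le s/\beta=m-f$. Moreover $(\beta\theta-y_i)_+\le\beta g_i$. Lemma 2.2 with $I=\emptyset$ and level $\beta\theta$ gives
$$h^T(My+q)\ge\lambda\|h\|^2-(1-\lambda)(1+1/f)\beta V .$$
The inequality $m+1\le f^2+f$ is equivalent to $(1+1/f)\beta\le s/(m'+1)$. Also $1-\lambda\le1-\alpha=(m'+1)/(s+m'+1)$. Hence
$$h^T(My+q)\ge\lambda\|h\|^2-\alpha V. \tag{2.7}$$

Next let $\zeta=y+g$, so that $\zeta_i=\max\{y_i,\theta\}$. From $|J|\le s$ and (2.3),
$$\sum_{i\in J}\zeta_i^2\le s\theta^2+\sum_{i:\,y_i>\theta}(y_i^2-\theta^2)=\zeta^Ty=\|y\|^2+V .$$
Consequently
$$2g^T\bar x-\|h\|^2=2\zeta^T\bar x-\|\bar x\|^2-\|y\|^2\le\sum_{i\in J}\zeta_i^2-\|y\|^2\le V,$$
that is,
$$2g^Th\ge V-\|h\|^2. \tag{2.8}$$
Adding $\alpha$ times (2.8) to (2.7) yields $h^T\Phi(y)\ge(\lambda-\alpha)\|h\|^2$, which proves (2.6).

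Finally, $\Phi(\bar x)=M\bar x+q$, so $\bar x$ satisfies the three conditions in the last statement. Any $y$ satisfying them has $(y-\bar x)^T\Phi(y)=-\bar x^T\Phi(y)\le0$. By (2.6), $y=\bar x$. □

For $\ell_1$ minimization we need a stronger assumption.

**Theorem 2.2** *If $m'\ge s$ and $\mu_m(\bar x)\ge s/m'$, then $\bar x$ is the unique least $\ell_1$ norm solution of LCP$(q,M)$.*

*Proof* Suppose that $y\ne\bar x$ is a solution with $e^Ty\le e^T\bar x$, and put $h=y-\bar x$. By Lemma 2.1, $y_{J^c}\ne0$. We also have $\|y_{J^c}\|_1\le\|h_J\|_1\le\sqrt s\,\|h\|$.

Apply Lemma 2.2 with $\lambda=s/m'$, $f=\lceil\sqrt m\,\rceil$, $I=J$ and $\theta=\|y_{J^c}\|_1/(m-s-f)$. Together with (2.1), it gives
$$0\ge\left(\lambda-(1-\lambda)\frac{(1+1/f)s}{m-s-f}\right)\|h\|^2 .$$
The bracket is positive, because
$$(m'-s)(f+1)=f(m-s-f)+m-s-f^2-2f<f(m-s-f).$$
This is a contradiction. □

If $m=\lfloor\tau s\rfloor$ and $s\to\infty$, then $s/m'\to1/\tau$. The following example shows that this limit is best possible.

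*Example 2.1* Fix $\tau>1$. Let $\eta$ be the reciprocal of a large integer, and let $s\ge\eta^{-5}$ be a multiple of $1/\eta$. Divide the indices into blocks $J_1,J_2,T$ of sizes $(1-\eta)s$, $\eta s$ and $s/\eta$. Let $U$ be the space of vectors that are constant on each block. Define $\bar x,h\in U$ by their three values
$$\bar x=(1,\ \eta,\ 0),\qquad h=(-1,\ -1,\ \eta(1-\eta)).$$
Let $Z_1$ and $Z_2$ be the orthogonal projectors onto $U^\perp$ and $U\cap h^\perp$, and set
$$M=(1+\eta)^{-1}(Z_1+\eta^{-3}Z_2),\qquad q=-M\bar x .$$
The diagonal entries of $Z_2$ are at most $1/(\eta s)$, so (1.1) holds. Both $\bar x$ and $\bar x+\eta h$ are solutions. Since $e^Th<0$, the vector $\bar x$ is not a least $\ell_1$ norm solution.

We claim that $\mu_{\lfloor\tau s\rfloor}(\bar x)\ge1/\tau-O(\sqrt\eta)$, where all implied constants depend only on $\tau$. Let $v\ge0$ and $\|v\|_0\le\tau s$. Write $v-\bar x=\delta h+g$ with $g\perp h$, and put $F^2=(1+\eta)(v-\bar x)^T(Mv+q)$. Then
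$$\|g\|\le F,\qquad \|Z_2g\|\le\eta^{3/2}F,\qquad \|h\|^2\le(1+\eta)s .$$
It therefore suffices to prove
$$\delta^2s\le(\tau-1+O(\sqrt\eta))F^2. \tag{2.9}$$

We may assume that $F^2<\delta^2s/(\tau-1)$. The vectors $g$ and $Z_2g$ have the same block sums. Hence
$$0\le e_T^Tv=(1-\eta)\delta s+O(\eta|\delta|s),\qquad 0\le e_{J_2}^Tv=\eta s\big(\eta-\delta+O(\eta|\delta|)\big).$$
For small $\eta$, these relations imply $0<\delta\le2\eta$.

Each zero entry of $v$ in $J_1$ has $|g_i|\ge1/2$. There are thus at most $4F^2=O(\eta^2s)$ such entries, and $\|v_T\|_0\le(\tau-1+O(\eta))s$. By the Cauchy–Schwarz inequality,
$$F\ge\|v_T\|-\delta\|h_T\|\ge(1-O(\eta))\,\delta\sqrt{s/(\tau-1)}-\delta\sqrt{\eta s}.$$
This proves (2.9) and completes the proof of (iii).

## 3 Computation of sparse solutions

The map $\Phi$ need not be monotone or continuous. Nevertheless, (2.6) supplies at every $y\ge0$ other than $\bar x$ a hyperplane separating $y$ from $\bar x$. An inequality of this form is known as a strong Minty condition; see [2] for its use with the ellipsoid method.

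We use the following consequence of [15, Theorem 3.2.1]. Let $C$ be a compact convex set contained in a ball of known radius. Suppose that an oracle, given a rational point $y$, either stops or returns a nonzero rational vector $c$ with $c^Tx\le c^Ty$ for all $x\in C$. Then, for rational $\omega>0$, the ellipsoid method either reaches a stop or finds an ellipsoid of volume at most $\omega$ that contains $C$. It runs in oracle-polynomial time in the dimension and the encoding lengths of $\omega$ and the radius.

**Theorem 3.1** *Let $q$ and $M$ be rational, with $M$ satisfying (1.1), and let $s,m$ be positive integers with $m'=m-2\lceil\sqrt m\,\rceil\ge s$. Suppose that LCP$(q,M)$ has a solution $\bar x$ with $\|\bar x\|_0\le s$ and $\mu_m(\bar x)\ge s/(s+m')$. Then $\bar x$ can be computed exactly in time polynomial in the encoding length of $(q,M,s,m)$.*

*Proof* By Lemma 2.1, $\bar x_J=-M_{J,J}^{-1}q_J$. Cramer's rule gives a computable integer $L$, polynomial in the input length, such that $2^{-L}\le\bar x_i\le2^L$ for all $i\in J$.

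Let $B=[0,2^L+1]^n$. For rational $y\in B$, the number $\theta(y)$ is rational. It is found by sorting the entries of $y$ and solving (2.3) between consecutive entries. Since $\theta(y)\le e^Ty$, we can compute an integer $H\ge1$ of polynomial length with $\|\Phi(y)\|_1\le H$ on $B$. Put
$$\delta=\frac{2^{-2L-5}}{m^2H},\qquad C=\bar x+[0,\delta]^n\subseteq B .$$
We run the ellipsoid method with $\omega=\delta^n/2$ and the following oracle.

1. If $y\notin B$, return the outer normal of a violated bound.
2. Let $T=\{i:y_i>2^{-L-1}\}$. If $|T|\le s$ and $M_{T,T}$ is nonsingular, set $x_T=-M_{T,T}^{-1}q_T$ and $x_{T^c}=0$. If $x\in\mathrm{SOL}(q,M)$, stop and output $x$.
3. Otherwise return $\Phi(y)$.

By Lemma 2.1, any output equals $\bar x$. If $y\in B$ and $\|y-\bar x\|<2^{-L-1}$, then $T=J$ and Step 2 stops. Hence, whenever Step 3 is reached, (2.6) gives
$$\Phi(y)^T(x-y)\le\delta H-\frac{2^{-2L-2}}{4m^2}<0\qquad\text{for all } x\in C .$$
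The oracle is therefore valid. No ellipsoid of volume at most $\omega$ contains $C$, so the method stops in Step 2. □

**Corollary 3.1** *Fix rational numbers $\tau>1$ and $\varepsilon>0$. There is a polynomial-time algorithm which, given $s$ and rational $(q,M)$ satisfying (1.1), outputs $\bar x$ whenever*
$$\bar x\in\mathrm{SOL}(q,M),\qquad\|\bar x\|_0\le s,\qquad\mu_{\lfloor\tau s\rfloor}(\bar x)\ge\frac1{1+\tau}+\varepsilon .$$

*Proof* For $m=\lfloor\tau s\rfloor$ we have $m'/s\to\tau$. Thus Theorem 3.1 applies when $s$ exceeds a constant depending only on $\tau$ and $\varepsilon$. For smaller $s$, we apply the test in Step 2 to every index set $T$ of size at most $s$ and use Lemma 2.1. □

*Remark 3.1* The integers $s$ and $m$ need not be known if $m\le n$. One can run the algorithm of Theorem 3.1 for all admissible pairs and keep the output with the fewest nonzero entries. The running time depends on the size of the entries of $M$ only through their encoding length.

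## 4 Positive semi-definite matrix $M$

We now show that the constant in Corollary 3.1 cannot be lowered. We use the theorem of Valiant and Vazirani [21] in the following form: if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Fix such a formula, and let $\nu$ be its number of variables plus clauses. We may assume that $\nu$ is large. We construct a polytope containing a 0–1 vector that encodes the assignment. At every point of the polytope, the mass outside the support of that vector will be thinly spread. The LCP is then obtained by making many copies of each coordinate.

The first step combines the low-degree encoding of [5] with a local consistency relaxation of the kind used in [14]. Let
$$k=\lceil\sqrt{\log_2\nu}\,\rceil,\qquad d=\lceil\log\nu/\log k\rceil,$$
and choose a prime $r\in[2kd,4kd]$. Since $\log r=O(\log k)$, both $r^d$ and $r^k$ are polynomially bounded in $\nu$. Let $\mathbb F$ be the field with $r$ elements, and let $D=\{0,\dots,k-1\}^d\subseteq\mathbb F^d$. Assign distinct points of $D$ to the variables of the formula.

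We impose the following conditions on a function $D\to\mathbb F$. It takes values in $\{0,1\}$ at the assigned points, it vanishes at the other points, and it satisfies every clause. After adding dummy points, each condition involves exactly three distinct points. We replace each condition by the list of value triples that it forbids. For large $\nu$, the combined list has at most $2k^dr^3\le r^d$ members.

A *window* $w$ consists of a subset of $\mathbb F^d$ and a set $\Sigma_w$ of functions from that subset to $\mathbb F$. These functions are called *labels*. We use three kinds of windows.

1. Each point of $\mathbb F^d$ is a window. Its labels are all $r$ values.
2. Each line parallel to a coordinate axis is a window. Its labels are the polynomials of degree less than $k$ in the running coordinate.
3. Each member of the list gives a window on three points. Its labels are the $r^3-1$ triples other than the forbidden one.

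Let $s_0$ be the number of windows, and let $N_0=\sum_w|\Sigma_w|$. Both are polynomially bounded in $\nu$. At least one third of the windows are points.

A function on $\mathbb F^d$ has degree less than $k$ on every axis-parallel line exactly when it is a polynomial of degree less than $k$ in each variable. Such polynomials correspond bijectively to their restrictions to $D$. Hence there is exactly one way to choose a label in each window so that the labels agree on common points. Let $\bar z\in\{0,1\}^{N_0}$ be the indicator vector of this choice.

Define $P_0\subseteq R^{N_0}$ to be the set of $z=(z_w)_w$ with the following properties. Each $z_w$ is a probability distribution on $\Sigma_w$, and its marginal at any point $a$ of $w$ equals $z_a$. Then $\bar z\in P_0$.

The polytope $P_0$ also contains a vector $z^0$ whose entries are all at least $1/(2N_0)$. On points and lines, we take uniform distributions. On a window of the third kind with forbidden triple $(c_1,c_2,c_3)$, we give $(a_1,a_2,a_3)$ the probability
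$$r^{-3}\big(1-\chi_1(a_1)\chi_2(a_2)\chi_3(a_3)\big),$$
where $\chi_j$ equals $1$ at $c_j$ and $-1/(r-1)$ elsewhere. This expression vanishes at the forbidden triple and is at least $1/(2r^3)$ at the others. Its marginals are uniform because each $\chi_j$ has mean zero.

Put
$$u=\bar z/\sqrt{s_0},\qquad u'=(e-\bar z)/\sqrt{s_0},\qquad \Pi=\mathrm{Id}-uu^T,\qquad\gamma=71/72 .$$
Let $\mathcal K$ be the convex cone generated by $P_0$. It consists of the nonnegative vectors that satisfy the marginal equations and have the same sum in every window.

**Lemma 4.1** *Every $z\in\mathcal K$ satisfies*
$$\|\Pi z\|\le6\,u'^Tz,\qquad \|z\|\le(u+\gamma u')^Tz. \tag{4.1}$$

*Proof* By homogeneity, we may assume that $z\in P_0$. For $z'\in P_0$, let $E_w=1-z_w^Tz'_w$. This is the probability that independent labels drawn from $z_w$ and $z'_w$ differ. Let $\bar E$ be the average of $E_w$ over all windows. We first show that
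$$E_w\le18\bar E\qquad\text{for every window } w. \tag{4.2}$$

Two distinct labels of a line $w$ agree at fewer than $k$ points. Hence, for every $a\in w$,
$$E_a\le E_w\le\Big(1-\frac kr\Big)^{-1}\frac1r\sum_{a'\in w}E_{a'} .$$
Apply this inequality successively in all $d$ coordinate directions. Since $(1-k/r)^{-d}\le2$, each point or line $w$ satisfies $E_w\le2E^*$, where $E^*$ is the average over all points. For a window of the third kind, the union bound gives $E_w\le6E^*$. Finally $E^*\le3\bar E$, which proves (4.2).

Write $\delta_w$ for $E_w$ when $z'=\bar z$, and $\phi_w$ for $E_w$ when $z'=z$. Denote their averages by $\bar\delta$ and $\bar\phi$. Then
$$u^Tz=\sqrt{s_0}(1-\bar\delta),\qquad u'^Tz=\sqrt{s_0}\,\bar\delta,\qquad\|z\|^2=s_0(1-\bar\phi).$$
By (4.2),
$$\|\Pi z\|^2\le\|z-\bar z\|^2\le2\sum_w\delta_w^2\le36s_0\bar\delta^2 .$$
This is the first inequality in (4.1).

For the second, we show that $\bar\phi\ge\bar\delta/36$. This is clear if $\bar\phi\ge1/36$. Otherwise (4.2) gives $\phi_w<1/2$ for every $w$. The largest entry of $z_w$ is then at least $\|z_w\|^2=1-\phi_w>1/2$.

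The labels carrying these largest entries agree on common points, because a marginal distribution has at most one value of probability greater than $1/2$. They are therefore the labels selected by $\bar z$. It follows that $\delta_w\le\phi_w$ for all $w$, so $\bar\phi\ge\bar\delta$.

In either case,
$$\|z\|\le\sqrt{s_0}\,(1-\bar\delta/72)=(u+\gamma u')^Tz. \qquad\square$$

The next lemma replaces the constant $6$ by an arbitrarily small one. Its proof combines the behaviour of norm inequalities under tensor products, as in [16], with the Efron–Stein argument [13]. The related problem of maximizing the ratio of the $\ell_2$ and $\ell_1$ norms over a subspace is studied in [6].

**Lemma 4.2** *Fix $\eta>0$. From the formula one can construct in polynomial time a rational affine space $\mathcal A\subseteq R^N$ and integers $s_1,\Gamma$, with $N,s_1,\Gamma$ polynomially bounded in $\nu$, such that $P=\mathcal A\cap R^N_+$ has the following properties.*

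(i) *$P\subseteq[0,1]^N$, and $e^Ty=s_1$ for all $y\in P$. Moreover, $P$ contains a 0–1 vector $\bar y$ from which the satisfying assignment can be read in polynomial time.*

(ii) *For $y\in P$ and $\Delta=1-\bar y^Ty/s_1$,*
$$\|y-(1-\Delta)\bar y\|\le\eta\,\Delta\sqrt{s_1}. \tag{4.3}$$

(iii) *Every $y\ge0$ satisfies $\mathrm{dist}(y,P)\le\Gamma\,\mathrm{dist}(y,\mathcal A)$.*

*Proof* Let $t=\lceil(432/\eta)^2\rceil$, $N=N_0^t$ and $s_1=s_0^t$. We view $y\in R^N$ as a tensor with entries $y_{i_1,\dots,i_t}$. A *fiber* of $y$ is a vector in $R^{N_0}$ obtained by fixing all indices but one. Define $\mathcal A$ by three requirements: the tensor $y$ is symmetric, every fiber satisfies the linear equations of $\mathcal K$, and $e^Ty=s_1$. For $y\in P$, all fibers lie in $\mathcal K$.

(i) Take $\bar y=\bar z^{\otimes t}$. For $y\in P$, consider the sum of the entries belonging to a tuple of windows $(w_1,\dots,w_t)$. This sum does not change when one window is replaced by another. All $s_1$ such sums are therefore equal to one, so $y\le e$.

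(ii) Let $\Pi_j$ denote $\Pi$ acting on the $j$th index. These are commuting orthogonal projectors, and their common kernel is spanned by $\bar y$. The projection of $y$ onto that kernel is $(1-\Delta)\bar y$. Hence
$$\|y-(1-\Delta)\bar y\|^2\le\sum_{j=1}^t\|\Pi_jy\|^2. \tag{4.4}$$

Apply the first inequality of (4.1) to every fiber in direction $j$ and add the squares. This gives $\|\Pi_jy\|\le6\|\tilde y\|$, where $\tilde y$ is the contraction of $y$ with $u'$ in the $j$th index. Contraction with a nonnegative vector produces a tensor whose fibers again lie in $\mathcal K$. We may therefore apply the second inequality of (4.1) in each remaining direction, contracting each time with $u+\gamma u'$.

For $\mathbf i=(i_1,\dots,i_t)$, let $c(\mathbf i)$ be the number of positions $l$ with $\bar z_{i_l}=0$. The preceding argument gives
$$\|\Pi_jy\|\le\frac6{\sqrt{s_1}}\sum_{\mathbf i:\ \bar z_{i_j}=0}\gamma^{c(\mathbf i)-1}y_{\mathbf i}=\frac6{t\sqrt{s_1}}\sum_{\mathbf i:\ c(\mathbf i)\ge1}c(\mathbf i)\gamma^{c(\mathbf i)-1}y_{\mathbf i},$$
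where the equality uses the symmetry of $y$.

Now $c\gamma^{c-1}\le1/(1-\gamma)=72$, and the entries with $c(\mathbf i)\ge1$ sum to $\Delta s_1$. Thus $\|\Pi_jy\|\le432\,\Delta\sqrt{s_1}/t$. Substitution in (4.4) proves (4.3).

(iii) The tensor $y^0=(z^0)^{\otimes t}$ lies in $P$, and its entries are at least $\omega=(2N_0)^{-t}$. Let $y^a$ be the projection of $y\ge0$ onto $\mathcal A$, and put $\rho=\|y-y^a\|$. Since $y^a\ge-\rho e$, the vector
$$y'=\frac{\omega y^a+\rho y^0}{\omega+\rho}$$
belongs to $P$. Furthermore $y^a-y'=(\rho/\omega)(y'-y^0)$. By (i), $\|y-y'\|\le(1+\sqrt N/\omega)\rho$. We can take $\Gamma=1+N/\omega$. □

**Theorem 4.1** *Fix rational numbers $\tau>1$ and $0<\varepsilon<1/(1+\tau)$. Consider rational inputs $(q,M,s)$ in which $M$ is symmetric positive semi-definite and satisfies (1.1), and LCP$(q,M)$ has a 0–1 solution $\bar x$ with*
$$\|\bar x\|_0=s,\qquad\mu_{\lfloor\tau s\rfloor}(\bar x)\ge\frac1{1+\tau}-\varepsilon. \tag{4.5}$$
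*If a randomized polynomial-time algorithm finds a sparse solution with probability at least $2/3$ on every such input, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof* Let $0<\eta<\tau^{-1/2}$ be a rational constant, to be chosen below, and apply Lemma 4.2. Put
$$\Lambda=\lceil\Gamma N/\eta\rceil,\qquad \kappa=\lceil\Lambda^2/\eta\rceil,\qquad n=N\kappa,\qquad s=s_1\kappa .$$
We divide a vector $v\in R^n$ into $N$ blocks of length $\kappa$. Let $E=ee^T/\kappa$ be the averaging matrix of order $\kappa$. Let $Z$ be the orthogonal projector of $R^N$ onto the normal space of $\mathcal A$, and let $y^*$ be any rational point of $\mathcal A$. Define
$$A=\frac{\mathrm{Id}\otimes(\mathrm{Id}-E)+\Lambda\,Z\otimes E}{1+\eta},\qquad b=A(y^*\otimes e),\qquad M=A^2,\qquad q=-Ab .$$
These data can be computed from the formula in polynomial time.

The matrix $A$ is symmetric, so $M$ is symmetric positive semi-definite. The two projectors in the definition of $A$ have orthogonal ranges. Hence
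$$M_{ii}\le(1+\eta)^{-2}(1+\Lambda^2/\kappa)\le1 .$$
The vector $\bar x=\bar y\otimes e$ has exactly $s$ ones and satisfies $A\bar x=b$. It therefore solves LCP$(q,M)$.

To verify (4.5), let $v\ge0$ with $\|v\|_0\le\tau s$, and let $y\in R^N_+$ be the vector of its block averages. Define $F\ge0$ by
$$F^2=(1+\eta)^2(v-\bar x)^T(Mv+q)=\|v-y\otimes e\|^2+\Lambda^2\kappa\,\mathrm{dist}(y,\mathcal A)^2. \tag{4.6}$$
By Lemma 4.2(iii) and the choice of $\Lambda$, there is $y'\in P$ with
$$\sqrt{\kappa N}\,\|y-y'\|\le\eta F. \tag{4.7}$$
Let $\Delta=1-\bar y^Ty'/s_1$. We estimate $\|v_{J^c}\|$ from both sides.

The entries of $y'$ outside the support of $\bar y$ sum to $\Delta s_1$. By (4.7),
$$\|v_{J^c}\|_1\ge\Delta s-\kappa\sqrt N\|y-y'\|\ge\Delta s-\sqrt\kappa\,\eta F .$$
Since $\|v\|_0\le\tau s$ and $\tau s\ge\kappa$, the Cauchy–Schwarz inequality gives
$$\|v_{J^c}\|\ge\tau^{-1/2}\Delta\sqrt s-\eta F .$$
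On the other hand, (4.3), (4.6) and (4.7) give
$$\|v_{J^c}\|\le\|v-y\otimes e\|+\sqrt\kappa\,\|y-y'\|+\sqrt\kappa\,\|y'-(1-\Delta)\bar y\|\le(1+\eta)F+\eta\Delta\sqrt s .$$
Combining the two estimates, we obtain
$$\Delta\sqrt s\le\frac{1+2\eta}{\tau^{-1/2}-\eta}\,F .$$

By (4.3), $\|y'-\bar y\|\le(1+\eta)\Delta\sqrt{s_1}$. It follows that
$$\sqrt\kappa\,\|y-\bar y\|\le c_\eta F,\qquad c_\eta=\eta+\frac{(1+\eta)(1+2\eta)}{\tau^{-1/2}-\eta}.$$
Therefore
$$\|v-\bar x\|^2=\|v-y\otimes e\|^2+\kappa\|y-\bar y\|^2\le(1+c_\eta^2)F^2 .$$
In view of (4.6), this proves
$$\mu_{\lfloor\tau s\rfloor}(\bar x)\ge\frac1{(1+\eta)^2(1+c_\eta^2)} .$$
As $\eta\to0$, we have $c_\eta\to\sqrt\tau$. Thus (4.5) holds for a choice of $\eta$ depending only on $\tau$ and $\varepsilon$.

By Lemma 2.1, $\bar x$ is the unique sparse solution. An algorithm that finds it also finds $\bar y$, and hence the satisfying assignment. The theorem of Valiant and Vazirani completes the proof. □

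**Corollary 4.1** *For every $p\in(0,1)$, Theorem 4.1 remains true with "sparse solution" replaced by "least-$p$-norm solution".*

*Proof* In the construction above, $q=-M\bar x$ and $M=A^2$. By (2.1), every solution $x$ satisfies $A(x-\bar x)=0$. Hence $\mathrm{SOL}(q,M)=\{y\otimes e:y\in P\}$.

By Lemma 4.2(i), every solution has entries in $[0,1]$ with sum $s$. Thus $\sum_ix_i^p\ge s$, with equality only for a 0–1 vector with $s$ ones. By Lemma 2.1, the only such solution is $\bar x$. □

*Remark 4.1* The instances in Theorem 4.1 are the optimality conditions of the convex quadratic program $\min\{\|Ax-b\|^2:x\ge0\}$, whose optimal value is zero. Some solution can therefore be found by linear programming. All solutions have the same $\ell_1$ norm, so the second phase of the method in [10] does not distinguish among them.

*Remark 4.2* Corollary 3.1 and Theorem 4.1 do not decide the complexity under the exact condition $\mu_{\lfloor\tau s\rfloor}(\bar x)\ge1/(1+\tau)$. Theorem 3.1 reaches this value up to an additive term $O(s^{-1/2})$.

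## References

1. Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. **8**, 307–328 (2004)
2. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
3. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. In: Advances in Neural Information Processing Systems 25 (2012)
4. Axiotis, K., Sviridenko, M.: Sparse convex optimization via adaptively regularized hard thresholding. J. Mach. Learn. Res. **22** (2021)
5. Babai, L., Fortnow, L., Levin, L.A., Szegedy, M.: Checking computations in polylogarithmic time. In: Proceedings of the 23rd ACM Symposium on Theory of Computing (1991)
6. Bhattiprolu, V.: Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531 (2026)
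7. Cai, T.T., Zhang, A.: Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inform. Theory **60**, 122–132 (2014)
8. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory **51**, 4203–4215 (2005)
9. Carlsson, M., Gerosa, D., Olsson, C.: An unbiased approach to compressed sensing. Inverse Probl. **36**, 115014 (2020)
10. Chen, X., Xiang, S.: Sparse solutions of linear complementarity problems. Math. Program. **159**, 539–556 (2016)
11. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
12. Davies, M.E., Gribonval, R.: Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inform. Theory **55**, 2203–2214 (2009)
13. Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Stat. **9**, 586–596 (1981)
14. Feldman, J., Wainwright, M.J., Karger, D.R.: Using linear programming to decode binary linear codes. IEEE Trans. Inform. Theory **51**, 954–972 (2005)
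15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
16. Indyk, P., Szarek, S.: Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. In: Proceedings of APPROX–RANDOM (2010)
17. Jain, P., Tewari, A., Dhillon, I.S.: Orthogonal matching pursuit with replacement. In: Advances in Neural Information Processing Systems 24 (2011)
18. Lecué, G., Mendelson, S.: Sparse recovery under weak moment assumptions. J. Eur. Math. Soc. **19**, 881–904 (2017)
19. Lin, H., Mirrokni, V., Woodruff, D.P.: The condition-number barrier in sparse least squares. arXiv:2608.02588 (2026)
20. Oliveira, R.I.: The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Relat. Fields **166**, 1175–1194 (2016)
21. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. **47**, 85–93 (1986)
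22. Zhang, Y., Wainwright, M.J., Jordan, M.I.: Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In: Proceedings of the 27th Conference on Learning Theory (2014)
23. Zhou, S., Shang, M., Pan, L., Li, M.: Newton hard-thresholding pursuit for sparse linear complementarity problem via a new merit function. SIAM J. Sci. Comput. **43**, A772–A799 (2021)
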